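# Accelerated multigrid cycles for strongly monotone quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inequality $\langle F'(u)+T(u),v-u\rangle\ge0$ on a closed convex subset of a Hilbert space which is a stable sum of level convex sets. Here $F'$ is $\alpha$-strongly monotone and $\beta$-Lipschitz, and $T$ is $c$-Lipschitz. Badea proved that four multigrid algorithms converge if $c$ is below a threshold which tends to zero as the number of levels grows. His iteration bound is at least quadratic in the stability constant $C_2$. We construct a different, deterministic algorithm on the same subspaces and level sets. Given bounds for the constants, it converges for any number of levels if $\mu=\alpha-c>0$, and also under a weaker one-sided condition on $T$. It needs $O(C_2(\sqrt{\beta/\mu}+c/\mu))$ local problems per subspace and per digit, with a factor depending only on the number of subspaces on a level and on the norm of the summation operator. An example shows that no method built from such local problems has a better order. If the levels have different stability constants, the work on each level is proportional to its own constant, up to a logarithm. For one-obstacle problems on nested quasi-uniform meshes, the rate is independent of the number of levels, and an iteration has linear cost apart from one evaluation of $F'$ and $T$.

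## 1. Introduction

Multigrid methods for constrained minimization go back to Mandel [14] and are surveyed by Gräser and Kornhuber [10]. Global rates based on a decomposition of the convex set were obtained by Tai [20] and Badea [4]. In these estimates the number of cycles per digit is of order $C_2^2$, where $C_2$ is the stability constant of the decomposition. For obstacle problems $C_2$ grows with the number $J$ of levels, and Park [18] has recently found the sharp mesh dependence of several such cycles. Momentum was added to Schwarz methods for constrained problems in [17], with numerical evidence of a gain.

Badea [3] extended the constraint decomposition method to the problem

$$u\in K:\qquad \langle F'(u)+T(u),v-u\rangle\ge0\quad\text{for all }v\in K,\tag{1}$$

where $T$ need not have a potential. His main result, [3, Theorem 2.1], gives the convergence factor $\tilde C_1/(\tilde C_1+1)$ under two smallness conditions on $c$. As we check in Remark 1, these conditions imply

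$$c\le\frac{\alpha^2}{16\,\beta I^{3/2}J^{1/2}BC_2},\qquad \tilde C_1\ge16\Big(\frac{\beta IBC_2}{\alpha}\Big)^2 .\tag{2}$$

Here $I$ is the largest number of subspaces on a level and $B=\max_k\sum_j\beta_{kj}$ is the interaction constant of [3]. So a given operator $T$ allows only finitely many levels. This restriction can be avoided by a Picard iteration with sufficiently many inner cycles (cf. [5]), but the bound on the number of cycles is then still governed by $C_2^2$.

In this paper we improve both the condition and the rate, and we show that the new rate has the best possible order. Suppose that $c<\alpha$ and put $\mu=\alpha-c$. A weaker condition is given in (7). We allow each level its own stability constant $\nu_j\ge1$. The assumption of [3] gives $\nu_j=\max(1,C_2)$ for all $j$. Our algorithm solves, per digit, at most

$$C\,I^{1/2}C_1\,\nu_j\Big(1+\ln\frac{\nu_j}{\min_k\nu_k}\Big)\Big(\sqrt{\frac\beta\mu}+\frac c\mu\Big)\tag{3}$$

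local problems in each subspace of level $j$. Here $C$ is an absolute constant and $C_1\ge I^{1/2}$ bounds the summation operator. Under the assumption of [3] the logarithm vanishes. The number of evaluations of $F'$ and $T$ does not depend on the decomposition at all. Theorem 2.2 shows that the product $\nu_j(\sqrt{\beta/\mu}+c/\mu)$ cannot be improved by methods built from local problems.

The proof has two parts. The first is a doubly recursive cycle for projecting onto $K$. Its relaxation parameters increase with the depth of the recursion, and this accelerates all levels at once without losing a constant factor at each of them. The second is an outer iteration which keeps the accelerated rate although its projections have only a fixed relative accuracy.

Several ingredients are known. The local steps are extragradient steps, analyzed as in [15]. With exact projections, accelerated methods for the sum of a gradient and a monotone operator are due to Chen, Lan and Ouyang [8]. Our outer iteration modifies the dual averaging of [16] and the combination of averaging and extrapolation in [11]. Updating parts of a problem at different frequencies is the idea of [12, 13, 21]. Recursive acceleration appears for linear systems in [1], and in the randomized, nearly linear time algorithm of [7] for obstacle problems with graph Laplacians. The lower bound uses finite speed of propagation, as in [19].

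Our result concerns a new algorithm, and we claim nothing new about the four algorithms of [3]. Unlike them, it needs an inner product and bounds for the constants of the problem. Its absolute constants are large and have not been optimized.

Section 2 contains the algorithm, its convergence theorem and the lower bound. In Section 3 we verify the assumption for finite element one-obstacle problems, and in Section 4 we count the operations of the multigrid version.

## 2. Abstract convergence results

Let $V$ be a real Hilbert space (for Banach spaces see Remark 1). We identify $V$ with its dual. In the algorithms, functionals are only applied to test functions, so the Riesz map is never inverted. Let $V_1,\dots,V_J$ be closed subspaces of $V$, let $V_{ji}$, $1\le i\le I_j$, be closed subspaces of $V_j$, and put $I=\max_jI_j$. Let $K$ be a nonempty closed convex set with $K=K_1+\dots+K_J$, where the sets $K_j\subset V_j$ are closed and convex.

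**Assumption 1.** There are numbers $\nu_1,\dots,\nu_J\ge1$ such that every $w\in K$ has a decomposition $w=\sum_jw_j$, $w_j\in K_j$, with the following property. For every $v\in K$ there are $v_{ji}\in V_{ji}$ with

$$w_j+v_{ji}\in K_j,\qquad v-w=\sum_{j,i}v_{ji},\qquad \sum_{j,i}\nu_j^{-2}\|v_{ji}\|^2\le\|v-w\|^2 .$$

Assumption 1 of [3], used only with $w_{ji}=0$, implies this with $\nu_j=\max(1,C_2)$. The constant $C_3$ of [3] is not needed.

Put $\nu_*=\min_j\nu_j$ and choose integers $m_j\ge0$ such that

$$2^{m_j}\ge(1+m_j/20)\,\nu_j/\nu_* .\tag{4}$$

Let $C_1\ge I^{1/2}$ be a constant such that, for every $m$ and all $x_{ji}\in V_{ji}$,

$$\Big\|\sum_{j:\,m_j=m}\sum_ix_{ji}\Big\|^2\le C_1^2\sum_{j:\,m_j=m}\sum_i\|x_{ji}\|^2 .\tag{5}$$

The constant $C_1$ of [3], increased to $I^{1/2}$ if necessary, is admissible.

Let $F:V\to\mathbb R$ be convex and Gâteaux differentiable, let $T:K\to V$, and let $u$ be a solution of (1). For some $M\in(0,\infty]$ we assume that, for arguments of norm at most $M$,

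$$\begin{gathered}\langle F'(v)-F'(w),v-w\rangle\ge\alpha\|v-w\|^2,\quad \|F'(v)-F'(w)\|\le\beta\|v-w\|\quad(v,w\in V),\\ \|T(v)-T(w)\|\le c\|v-w\|\quad(v,w\in K).\end{gathered}\tag{6}$$

Our only convergence condition is that, for some $\gamma\in[0,c]$,

$$\langle T(v)-T(u),v-u\rangle\ge-\gamma\|v-u\|^2\quad(v\in K,\ \|v\|\le M),\qquad \mu:=\alpha-\gamma>0 .\tag{7}$$

It holds with $\gamma=c$ if $c<\alpha$, and with $\gamma=0$ if $T$ is monotone, whatever the size of $c$. We write

$$\kappa=\sqrt{\beta/\mu}+c/\mu,\qquad \mathcal E(v)=F(v)-F(u)+\langle T(u),v-u\rangle .$$

We first define the cycle. Put $k_*=\lceil\log_2(20\,C_1I^{-1/2}\nu_*)\rceil$. Level $j$ is placed at the depth $k_j=k_*+m_j$, and $L=\max_jk_j$. For $0\le k\le L$ let

$$\tau_k=\begin{cases}(k+20)^{-2},&k<k_*,\\ (k-k_*+20)^{-2},&k\ge k_*,\end{cases}\qquad t_k=2^{-k},\qquad \omega_k=1+8\sum_{l=1}^k\tau_l,\qquad \rho_k=\frac{2C_1^2t_k}{\tau_k}.$$

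From these definitions, the bound $\sum_k\tau_k\le2/19$ and (4), we have

$$\tau_{k+1}\ge\tfrac9{10}\tau_k,\qquad 1=\omega_0\le\omega_k\le2,\qquad t_{k_j}\rho_{k_j}\le2I\nu_j^{-2}.\tag{8}$$

Let $X_k$ be the Hilbert product of the spaces $V_{ji}$ with $k_j=k$, with $X_k=\{0\}$ if there are none. Let $S_k:X_k\to V$ be the summation map. By (5), $\|S_k\|\le C_1$.

**Algorithm 1** (one cycle). The data are $w\in K$ and a functional $Q(v)=\frac\sigma2\|v\|^2+{}$(affine), with $\sigma>0$. Decompose $w$ as in Assumption 1, and let

$$Z_k=\{(x_{ji})\in X_k:\ w_j+Ix_{ji}\in K_j\text{ for all components}\}.$$

Set $z_k=0\in Z_k$ for all $k$. These variables are kept from one call to the next. The procedure $\mathcal W_k(y,b)$ returns a pair $(s,e)$, computed as follows.

1. Let $x$ minimize $\langle y,S_k\xi\rangle+\rho_k\|\xi-z_k\|^2$ over $\xi\in Z_k$, and put $b'=b+S_kx$.
2. If $k=L$, put $s=b'$ and $e=2t_Lb'$. Otherwise compute
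$$(s',e')=\mathcal W_{k+1}(y,b'),\qquad p=\omega_kt_{k+1}s',\qquad (s'',e'')=\mathcal W_{k+1}(y+p,b'),$$
and put $s=\frac12(s'+s'')$, $e=\frac12(e'+e''+p)$.
3. Replace $z_k$ by the minimizer of $\langle y+e,S_k\xi\rangle+\rho_k\|\xi-z_k\|^2$ over $\xi\in Z_k$.

The result of the cycle is $w^+=w+s$, where $(s,e)=\mathcal W_0(Q'(w)/\sigma,0)$.

The minimizations in steps 1 and 3 split into independent *local problems*, one for each subspace. A cycle solves $2^{k_j+1}$ of them in $V_{ji}$.

**Proposition 1.** *Under Assumption 1, $w^+\in K$ and*

$$Q(w^+)-\min_KQ\le(1-\theta)\big(Q(w)-\min_KQ\big),\qquad \theta=\frac1{4I+200}.$$

*Proof of Proposition 1.* We may take $\sigma=1$. By induction and convexity, the vector $s$ returned by $\mathcal W_k(y,b)$ lies in $b+\sum_{l\ge k}S_lZ_l$. Also, $w_j+\sum_ix_{ji}$ is a convex combination of $w_j$ and the points $w_j+Ix_{ji}$. Hence $w^+\in K$.

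Fix $x_l^*\in Z_l$ for all $l$, and put $\Theta_k=\sum_{l\ge k}t_l\rho_l\|z_l-x_l^*\|^2$, with $\Theta_{L+1}=0$. For a call of $\mathcal W_k(y,b)$, let $\Theta_k^{\rm in}$ and $\Theta_k^{\rm out}$ be the values before and after it, and let $b^*=b+\sum_{l\ge k}S_lx^*_l$. We prove by downward induction on $k$ that

$$t_k\langle y,s\rangle+\frac{\omega_k}2t_k^2\|s\|^2+\tau_k\|e\|^2-t_k\langle y+e,b^*\rangle\le\Theta_k^{\rm in}-\Theta_k^{\rm out}.\tag{9}$$

Put $\hat b=b'+\sum_{l>k}S_lx_l^*=b^*+S_k(x-x_k^*)$. We claim that step 2 gives

$$t_k\langle y,s\rangle+\frac{\omega_k}2t_k^2\|s\|^2+\frac98\tau_k\|e\|^2-t_k\langle y+e,\hat b\rangle\le\Theta_{k+1}^{\rm in}-\Theta_{k+1}^{\rm out}.\tag{10}$$

If $k=L$, then $\hat b=s$ and the left side equals $t_L^2\|s\|^2(\omega_L/2+9\tau_L/2-2)\le0$.

If $k<L$, we add the inequalities (9) for the two inner calls. The right sides telescope, and the terms containing $\hat b$ add up to $-t_k\langle y+e,\hat b\rangle$. The other terms are

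$$t_k\langle y,s\rangle+t_{k+1}^2\Big[\omega_k\langle s',s''\rangle+\frac{\omega_{k+1}}2\big(\|s'\|^2+\|s''\|^2\big)\Big]+\tau_{k+1}\big(\|e'\|^2+\|e''\|^2\big).$$

Since $\omega_{k+1}=\omega_k+8\tau_{k+1}$ and $\omega_k\le2$, the middle term is at least $\frac{\omega_k}2t_k^2\|s\|^2+\tau_{k+1}\|p\|^2$. Moreover, by (8),

$$\tau_{k+1}\big(\|e'\|^2+\|e''\|^2+\|p\|^2\big)\ge\tfrac43\tau_{k+1}\|e\|^2\ge\tfrac98\tau_k\|e\|^2 .$$

This proves (10).

Let $z$ and $z^+$ be the old and new values of $z_k$. The optimality conditions in steps 1 and 3, and Young's inequality, give

$$\begin{aligned}\langle y,S_k(x-z^+)\rangle&\le\rho_k\big(\|z^+-z\|^2-\|z^+-x\|^2\big),\\ \langle y+e,S_k(z^+-x_k^*)\rangle&\le\rho_k\big(\|z-x_k^*\|^2-\|z^+-x_k^*\|^2-\|z^+-z\|^2\big),\\ \langle e,S_k(x-z^+)\rangle&\le\rho_k\|z^+-x\|^2+\frac{C_1^2}{4\rho_k}\|e\|^2 .\end{aligned}$$

Their sum, multiplied by $t_k$, is

$$t_k\langle y+e,\hat b-b^*\rangle\le t_k\rho_k\big(\|z-x_k^*\|^2-\|z^+-x_k^*\|^2\big)+\tfrac18\tau_k\|e\|^2 .$$

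Adding this to (10) proves (9).

Now let $v$ minimize $Q$ on $K$, and take $x^*_{ji}=\theta v_{ji}$ with $v_{ji}$ from Assumption 1. This choice is admissible because $I\theta\le1$. For the outermost call, $y=Q'(w)$ and $b^*=\theta(v-w)$, and (8) gives $\Theta_0^{\rm in}\le2I\theta^2\|v-w\|^2$. Since $\langle e,b^*\rangle-\tau_0\|e\|^2\le100\|b^*\|^2$, inequality (9) yields

$$Q(w^+)-Q(w)\le\theta\langle Q'(w),v-w\rangle+(100+2I)\theta^2\|v-w\|^2=\theta\big(Q(v)-Q(w)\big).\qquad\square$$

We can now state the method for problem (1).

**Algorithm 2.** Choose $u^0\in K$ and $\sigma_0\ge\mu$. Put

$$\lambda=\frac1{128\kappa},\qquad q=1-\lambda,\qquad w^0=u^0,\qquad Q_0(v)=\frac{\sigma_0}2\|v-u^0\|^2 .$$

For $n\ge0$, with $g^{-1}=g^0$, do the following.

1. Compute $g^n=F'(u^n)-\alpha u^n+T(w^n)+\gamma w^n$ and define
$$Q_{n+1}(v)=qQ_n(v)+\lambda\Big(\frac\mu2\|v\|^2+\langle g^n,v\rangle\Big)+q(1-q^2)\langle g^n-g^{n-1},v\rangle .$$
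2. Obtain $w^{n+1}$ from $w^n$ by $12I+600$ cycles of Algorithm 1 for $Q_{n+1}$.
3. Put $u^{n+1}=qu^n+\lambda w^{n+1}$.

**Theorem 2.1.** *Let $V$ be a Hilbert space, let $u$ solve (1), and let Assumption 1, (6) and (7) hold. Put $\mathcal E_0=\mathcal E(u^0)+\frac{\sigma_0}2\|u^0-u\|^2$ and suppose that $M\ge\|u\|+8(\mathcal E_0/\sigma_0)^{1/2}$, the value $M=\infty$ being allowed. Then, for any number of levels, the iterates $u^n$, $w^n$ of Algorithm 2 lie in $K$, have norm at most $M$, and satisfy*

$$\mathcal E(u^n)\le\frac{2\alpha}\mu\Big(1-\frac1{128\kappa}\Big)^n\mathcal E_0,\qquad \|u^n-u\|^2\le\frac4\mu\Big(1-\frac1{128\kappa}\Big)^n\mathcal E_0 .\tag{11}$$

*An iteration evaluates $F'$ and $T$ once, and solves at most $CI^{1/2}C_1\nu_*2^{m_j}$ local problems in $V_{ji}$, where $C$ is an absolute constant. For the smallest $m_j$ satisfying (4),*

$$\nu_*2^{m_j}\le2\nu_j\big(1+\ln(\nu_j/\nu_*)\big).\tag{12}$$

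**Remark 1.** 1) Suppose that (6) holds for every finite $M$, with constants $\alpha_M,\beta_M,c_M$ and $c_M<\alpha_M$. Since $\alpha_M\le\beta_1$, we may fix $\sigma_0=\beta_1$ first and then take $M$ large enough. Thus the uniqueness condition of [3, Proposition 1] suffices for convergence. The case $c=\gamma=\alpha$ cannot be included: if $F=\frac\alpha2\|\cdot\|^2$ and $T=-F'$, every point of $K$ is a solution.

2) Suppose that, instead of (7), $F'+T$ is strongly monotone with a modulus $\mu\le\sigma_0$. Replace $F$ by $\frac\mu2\|\cdot\|^2$ and $T$ by $F'+T-\mu\,\mathrm{Id}$. The theorem then applies with $\gamma=0$ and $\kappa=1+(\beta+c)/\mu$. The new $\mathcal E_0$ is at most $\langle F'(u)+T(u),u^0-u\rangle+\sigma_0\|u^0-u\|^2$, which again does not depend on $M$.

3) The theorem of [3] is stated in a reflexive Banach space, but there (6) forces an equivalent Hilbert norm (a known type of result, cf. [9]). Indeed, on each finite-dimensional subspace, Rademacher's theorem provides a second derivative of $F$ at some point of the open unit ball. Its symmetric part is a bilinear form with coercivity constant $\alpha_1$ and bound $\beta_1$. A pointwise cluster point of the net of these forms is the required inner product. Strong monotonicity, Lipschitz continuity and Assumption 1 survive the change of norm, with other constants. By 2), every problem covered by [3, Theorem 2.1] is therefore covered here.

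4) In the notation of [3], $\tilde C_2\tilde C_3=c^2IJ$ and $\tilde C_2\le\alpha/4$. Condition (19) there implies $\alpha/2\ge2\beta IBC_2(\tilde C_3/\tilde C_2)^{1/2}$, and formula (22) there gives $\tilde C_1\ge\beta IBC_2(\tilde C_2\tilde C_3)^{-1/2}$. This proves (2). Condition (18) of [3] gives $c<\alpha/2$. So, in a Hilbert space, under the hypotheses of [3] and with $C_2\ge1$, our count (3) is $O(I^{1/2}C_1C_2\sqrt{\beta/\alpha})$.

*Proof of Theorem 2.1.* The iterates lie in $K$ by Proposition 1. The count of local problems follows from $2^{k_*}\le40C_1I^{-1/2}\nu_*$. For (12), let $t=\nu_j/\nu_*$ and suppose that the smallest $m_j$ is positive. Then

$$2^{m_j-1}<\big(1+(m_j-1)/20\big)t\le2^{(m_j-1)/2}t .$$

Hence $m_j-1\le2\log_2t$, and the first inequality gives (12). It remains to prove (11) and the bound on the norms. In Steps 1–4 we take $M=\infty$.

*Step 1. Preliminaries.* The choice of $\lambda$ gives

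$$\lambda\le\tfrac1{16},\qquad \lambda^2\beta\le\tfrac\mu{256},\qquad \lambda c\le\tfrac\mu{128}.\tag{13}$$

Define

$$E(v)=\mathcal E(v)-\frac\alpha2\|v-u\|^2,\quad H(v)=E(v)+\frac\mu2\|v-u\|^2,\quad \tilde T(v)=T(v)-T(u)+\gamma(v-u).$$

Then

$$g^n=E'(u^n)+\tilde T(w^n)-\mu u.\tag{14}$$

We use only the following two properties.

- (a) $E$ is convex on $V$, $E'$ is $\beta$-Lipschitz, $E(u)=0$, and $\langle E'(u),v-u\rangle\ge0$ on $K$.
- (b) $\tilde T$ is $2c$-Lipschitz on $K$, $\tilde T(u)=0$, and $\langle\tilde T(v),v-u\rangle\ge0$ on $K$.

Bound $E$ at the point $x-\beta^{-1}(E'(x)-E'(y))$ from below by its tangent at $y$, and from above by its quadratic majorant at $x$. This gives the standard inequality

$$E(x)-E(y)-\langle E'(y),x-y\rangle\ge\frac1{2\beta}\|E'(x)-E'(y)\|^2 .\tag{15}$$

In particular, for $v\in K$,

$$0\le\langle E'(u),v-u\rangle\le E(v),\qquad \|E'(v)-E'(u)\|^2\le2\beta E(v).\tag{16}$$

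Put

$$\ell_n=\frac\mu2\|\cdot\|^2+\langle g^n,\cdot\rangle,\qquad \hat Q_n=Q_n+(1-q^2)(\ell_n-\ell_{n-1}),\qquad R_n=\frac{\hat Q_n-\lambda\ell_n}q .$$

Then $Q_{n+1}=q\hat Q_n+\lambda\ell_n$. Using $1-q^2-\lambda=q\lambda$, we find

$$R_{n+1}=qR_n+\lambda\ell_{n+1},\qquad qR_n=(1+q)\hat Q_n-Q_{n+1}.\tag{17}$$

The quadratic part of $Q_n$ is $\frac{\sigma_n}2\|\cdot\|^2$, where $\sigma_n=\mu+q^n(\sigma_0-\mu)\ge\max(\mu,q^n\sigma_0)$. We write

$$\varepsilon_n=Q_n(w^n)-\min_KQ_n,\qquad d_{n+1}=Q_{n+1}(w^n)-\min_KQ_{n+1},$$

$$\zeta_n=\|w^n-w^{n-1}\|,\qquad \Delta_n=\|E'(u^n)-E'(u^{n-1})\|,\qquad r_n=\|w^n-u\|,$$

with $\zeta_0=\Delta_0=0$. Note that $\varepsilon_0=0$. Proposition 1 with $(1-\theta)^{3/\theta}<1/20$, the strong convexity of $Q_{n+1}$, and (14) give, respectively,

$$\varepsilon_{n+1}\le\frac{d_{n+1}}{20},\qquad \frac\mu4\zeta_{n+1}^2\le d_{n+1}+\varepsilon_{n+1},\qquad \|g^n-g^{n-1}\|\le\Delta_n+2c\zeta_n .\tag{18}$$

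Finally, by (14),

$$\ell_n(w^n)-\ell_n(u)=\langle E'(u^n)+\tilde T(w^n),w^n-u\rangle+\frac\mu2r_n^2 .\tag{19}$$

*Step 2. A decreasing quantity.* Let

$$\Phi_n=H(u^n)+R_n(u)-R_n(w^n),\qquad \Psi_n=\Phi_n+\frac q{2\beta}\Delta_n^2+\frac\mu{16}\zeta_n^2+3\varepsilon_n .$$

We show that $\Psi_{n+1}\le q\Psi_n$. The definition of $u^{n+1}$ gives

$$\lambda(w^{n+1}-u)=q(u^{n+1}-u^n)+\lambda(u^{n+1}-u),\qquad \lambda r_{n+1}^2\ge\|u^{n+1}-u\|^2-q\|u^n-u\|^2 .$$

Hence, by (19), (b) and (15),

$$\lambda\big[\ell_{n+1}(w^{n+1})-\ell_{n+1}(u)\big]\ge H(u^{n+1})-qH(u^n)+\frac q{2\beta}\Delta_{n+1}^2 .$$

With the first identity in (17), this yields

$$\Phi_{n+1}+\frac q{2\beta}\Delta_{n+1}^2\le q\Phi_n+q\big[R_n(w^n)-R_n(w^{n+1})\big].$$

We have $Q_n(w^n)-Q_n(w^{n+1})\le\varepsilon_n$ and $(1+q)(1-q^2)\le4\lambda$. So the second identity in (17) gives

$$q\big[R_n(w^n)-R_n(w^{n+1})\big]\le2\varepsilon_n-d_{n+1}+\varepsilon_{n+1}+4\lambda(\Delta_n+2c\zeta_n)\zeta_{n+1}.$$

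By (13), the last term is at most $\frac1{4\beta}\Delta_n^2+\frac\mu{32}\zeta_n^2+\frac{3\mu}{32}\zeta_{n+1}^2$. Since $q\ge15/16$, we conclude from (18) that

$$\Psi_{n+1}-q\Psi_n\le-d_{n+1}+4\varepsilon_{n+1}+\frac{5\mu}{32}\zeta_{n+1}^2\le-\frac38d_{n+1}+\frac{37}8\varepsilon_{n+1}\le0 .$$

*Step 3. A lower bound for $\Psi_n$.* By the definition of $R_n$,

$$q\big[R_n(u)-R_n(w^n)\big]=\big[Q_n(u)-Q_n(w^n)\big]+(1-q^2)\langle g^n-g^{n-1},u-w^n\rangle+\lambda\big[\ell_n(w^n)-\ell_n(u)\big].\tag{20}$$

By strong convexity, the first term on the right is at least $\frac{\sigma_n}4r_n^2-2\varepsilon_n$. By (18) and (13), the second is at least

$$-2\lambda(\Delta_n+2c\zeta_n)r_n\ge-\frac1{4\beta}\Delta_n^2-\frac\mu{64}\zeta_n^2-\frac\mu{32}r_n^2 .$$

By (19), (b), (16) and (13), the third is at least

$$-\lambda\sqrt{2\beta E(u^n)}\,r_n\ge-\frac14E(u^n)-\frac\mu{128}r_n^2 .$$

As $0\le E\le H$ on $K$ and $\mu\le\sigma_n$, we obtain

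$$q\Psi_n\ge\frac23H(u^n)+\frac{\sigma_n}5r_n^2 .\tag{21}$$

*Step 4. The error estimates.* From (19), (16) and (13),

$$\lambda\big[\ell_0(u^0)-\ell_0(u)\big]\le\lambda H(u^0)+\lambda\sqrt{2\beta E(u^0)}\,r_0+2\lambda cr_0^2\le\Big(\lambda+\frac14\Big)H(u^0).$$

Therefore (20) gives $q\Psi_0\le\frac54H(u^0)+\frac{\sigma_0}2r_0^2\le\frac54\mathcal E_0$. By Step 2, (21) and $\sigma_n\ge q^n\sigma_0$,

$$H(u^n)\le2q^n\mathcal E_0,\qquad r_n\le r:=\tfrac52(\mathcal E_0/\sigma_0)^{1/2}.\tag{22}$$

On $K$ we have $\mathcal E\le\frac\alpha\mu H$ and $\|\cdot-u\|^2\le\frac2\mu H$. This proves (11).

*Step 5. Finite $M$.* Let $\mathcal B$ be the closed ball with center $u$ and radius $r$. It contains $u^0$. For $x,y\in\mathcal B$, the auxiliary point used for (15) is within $3r$ of $u$, and $\|u\|+3r\le M$. So (15) holds on $\mathcal B$.

By [2, Theorem 2.4], values and gradients which satisfy (15) on a subset of a Hilbert space extend to a convex functional on the whole space with $\beta$-Lipschitz gradient. Replace $E$ by such an extension from $\mathcal B$. Replace $\tilde T$ by $\tilde T\circ\pi$, where $\pi$ is the projection onto $\mathcal B$. The map $\pi$ is nonexpansive and moves points along segments towards $u$, so it maps $K$ into $K$. Thus (a) and (b) hold for the modified data.

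Steps 1–4 apply to the iteration defined by (14) with these data. By (22), its points $w^n$, and their convex combinations $u^n$, stay in $\mathcal B$, where nothing was modified. By induction they coincide with the iterates of Algorithm 2. $\square$

We turn to the lower bound. Consider a problem with $K=V$, $F$ quadratic and $T$ linear. By a *local method* we mean one which starts from $0$ and uses two operations, in any order:

- it forms linear combinations of elements already computed;
- it solves uniquely solvable local problems $x\in V_{ji}$, $a(x,y)=\langle g,y\rangle$ for all $y\in V_{ji}$.

Here $a$ is any linear combination of the inner product and the bilinear forms of $F'$ and $T$, and $g$ is any linear combination of values of $F'$, $T$ and the identity at elements already computed. Started from $0$, Algorithm 2 and the four algorithms of [3] are local methods.

**Theorem 2.2.** *Let $0\le\gamma\le c$ and $\gamma<\alpha\le\beta$, and fix a level $j$ and $\nu_j\ge2$. There is a problem of the above type, with solution $u\ne0$, which satisfies Assumption 1 and (5)–(7) with $I=2$, $C_1=\sqrt2$, $M=\infty$, and has the following property. Every $v$ computed by a local method with at most $n$ local problems on level $j$ satisfies*

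$$\|v-u\|^2\ge\frac12\exp\Big(-\frac{6n}{\nu_j\kappa}\Big)\|u\|^2 .$$

*Proof of Theorem 2.2.* Take $V=V_j=K_j=H^1(\mathbb R)$, with $\|v\|^2=\int(v'^2+v^2)$, and let the other levels be $\{0\}$. Put $\delta=3/\nu_j$. For $i=1,2$, let $V_{ji}$ consist of the functions which vanish on $(2\mathbb Z+i)\delta$. Let $\vartheta_i$ be the piecewise linear function equal to $0$ on this set and to $1$ at the other points of $\delta\mathbb Z$. Then $v=\vartheta_1v+\vartheta_2v$ and

$$\|\vartheta_1v\|^2+\|\vartheta_2v\|^2\le\max(2,1+4\delta^{-2})\|v\|^2\le\nu_j^2\|v\|^2 ,$$

so Assumption 1 holds. Define

$$F(v)=\frac12\int(\beta v'^2+\alpha v^2)-v(0),\qquad \langle T(v),y\rangle=\int\big(\gamma v'y'-\gamma vy+2cv'y\big).$$

The Fourier symbol of the last form has real part $\gamma(\xi^2-1)\ge-\gamma(1+\xi^2)$ and modulus $(\gamma^2(\xi^2-1)^2+4c^2\xi^2)^{1/2}\le c(1+\xi^2)$. Hence (6) and (7) hold.

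The function $u$ is the fundamental solution of the operator $-(\beta+\gamma)\partial^2+2c\,\partial+\mu$. It equals $u(0)e^{-s_+x}$ for $x>0$ and $u(0)e^{s_-x}$ for $x<0$, where

$$s_\pm=\frac{\sqrt{c^2+(\beta+\gamma)\mu}\mp c}{\beta+\gamma},\qquad \frac1{s_+}=\frac{c+\sqrt{c^2+(\beta+\gamma)\mu}}\mu\ge\kappa .$$

The two half-lines contribute $\frac12u(0)^2(s_\pm+1/s_\pm)$ to $\|u\|^2$. Since $s_+\le s_-\le1/s_+$, the positive one contributes at least half. Thus, for $R\ge0$,

$$\int_R^\infty(u'^2+u^2)\ge\tfrac12e^{-2R/\kappa}\|u\|^2 .\tag{23}$$

Suppose that all elements computed so far vanish on $[k\delta,\infty)$, for an integer $k\ge0$. All functions of $V_{ji}$ vanish at one of the points $k\delta$, $(k+1)\delta$. If we replace the solution of a local problem by zero to the right of that point, we get another solution, because the forms are local and $g$ vanishes on test functions supported there. By uniqueness, the solution vanishes on $[(k+1)\delta,\infty)$. By induction, $v=0$ on $[n\delta,\infty)$, and (23) with $R=n\delta$ ends the proof. $\square$

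So, for bounded $I$ and $C_1$, the count (3) has optimal order among local methods when the $\nu_j$ are equal, as they are in [3]. In general it is optimal on each level up to the logarithm. We do not know whether the logarithm is necessary.

## 3. Multilevel Schwarz methods

Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain. Let $\mathcal T_1,\dots,\mathcal T_J$ be nested simplicial meshes of $\Omega$, shape regular and quasi-uniform uniformly in $j$, with mesh sizes $h_j=2^{1-j}h_1$. Let $V_j\subset H_0^1(\Omega)$ be the spaces of continuous piecewise linear functions, and let $V=V_J$ carry the $H^1$ norm $\|\cdot\|_1$. We write $\|\cdot\|_0$ for the $L^2$ norm and $|\cdot|_1$ for the $H^1$ seminorm. From now on, $C$ depends only on $d$, $\Omega$, $h_1$ and the regularity of the meshes.

Each $V_{ji}$ is spanned by some of the nodal basis functions of $V_j$, and every basis function lies in at least one $V_{ji}$. This includes overlapping domain decompositions on each level. For $\varphi\in V_J$ we take

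$$K=K_J=\{v\in V_J:v\ge\varphi\},\qquad K_j=\{v\in V_j:v\ge0\}\quad(j<J).\tag{24}$$

We use the level decomposition of [20, 4]. For $w\in K$ put $a^J=w-\varphi$ and $a^0=0$. For $1\le j<J$, let $a^j\in V_j$ have at each node the minimum of $a^{j+1}$ over the elements of $\mathcal T_j$ containing that node. Then $0\le a^{j-1}\le a^j$, and we set

$$w_j=a^j-a^{j-1}\quad(j<J),\qquad w_J=\varphi+a^J-a^{J-1}.$$

The next estimate is essentially that of [20, 4]. We prove it because we need it level by level. Let

$$D_j^2=1\ \ (d=1),\qquad D_j^2=1+J-j\ \ (d=2),\qquad D_j^2=2^{(d-2)(J-j)}\ \ (d\ge3).$$

**Proposition 2.** *There is a constant $C$ such that the sets (24) satisfy Assumption 1 for all $\nu_j\ge1$ with $C\sum_jD_j^2\nu_j^{-2}\le1$.*

*Proof of Proposition 2.* Let $v\in K$, and extend $e=v-w$ by zero. We use the discrete Sobolev inequality (cf. [6]) in the form

$$\operatorname{osc}_{B(y,4h_j)}e\le CD_jh_j^{1-d/2}|e|_{1,B(y,Ch_j)} .\tag{25}$$

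For $d=1$ this is the Cauchy–Schwarz inequality. For $d\ge2$, let $\bar e_l(x)$ be the mean of $e$ on $B(x,h_l)$. The inverse and Poincaré inequalities give

$$|e(x)-\bar e_J(x)|\le Ch_J^{1-d/2}|e|_{1,B(x,Ch_J)},\qquad |\bar e_{l+1}(x)-\bar e_l(x)|\le Ch_l^{1-d}\int_{B(x,h_l)}|\nabla e| .$$

The sum of the last bounds over $j\le l<J$ is the integral of $|\nabla e|$ over $B(x,h_j)$ against a kernel bounded by $C\max(|\cdot-x|,h_J)^{1-d}$. This kernel has $L^2$ norm at most $CD_jh_j^{1-d/2}$. Finally, the Poincaré inequality bounds the oscillation of $\bar e_j$ on $B(y,4h_j)$ by $Ch_j^{1-d/2}|e|_{1,B(y,Ch_j)}$. This proves (25).

Construct $b^j$ and $v_j$ from $v$ as $a^j$ and $w_j$ were constructed from $w$, and put $e^j=b^j-a^j$. On any compact set, continuous functions satisfy $\min(b-a)\le\min b-\min a\le\max(b-a)$. By downward induction, for $j\ge1$, the value $e^j(y)$ therefore lies between the minimum and the maximum of $e$ on $B(y,4h_j)$. Squaring (25) and integrating in $y$, we get $\|e^j-e\|_0\le Ch_jD_j\|e\|_1$. Since $v_j-w_j=e^j-e^{j-1}$, it follows that

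$$\|v_j-w_j\|_0\le Ch_jD_j\|e\|_1 .$$

For $j=1$ we have used $e^0=0$ and the fact that $C$ may depend on $h_1$.

Assign each basis function of $V_j$ to one $V_{ji}$ containing it, and let $v_{ji}$ be the corresponding part of the nodal expansion of $v_j-w_j$. Each nodal value of $w_j+v_{ji}$ is that of $w_j$ or of $v_j$, so $w_j+v_{ji}\in K_j$. By the inverse inequality and the $L^2$ stability of the nodal basis,

$$\sum_i\|v_{ji}\|_1^2\le Ch_j^{-2}\|v_j-w_j\|_0^2\le CD_j^2\|v-w\|_1^2 .\qquad\square$$

We now choose

$$m_j=\Big\lfloor\frac{d(J-j)}2\Big\rfloor,\qquad \nu_j=\frac{\nu_*2^{m_j}}{1+m_j/20}.\tag{26}$$

The sum $\sum_j(1+m_j)^24^{-m_j}D_j^2$ is bounded independently of $J$. Hence Assumption 1 and (4) hold with $\nu_*=C$. At most two levels share a value of $m_j$, so (5) holds with $C_1=(2I)^{1/2}$. By Theorem 2.1, an iteration solves at most $CI\,2^{d(J-j)/2}$ local problems in each subspace of level $j$. On the finest level this number does not depend on $J$.

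**Remark 2.** For $d=2$, (26) gives $m_j=J-j$, which is the visiting pattern of the W-cycle. The same pattern is admissible for $d=3$, since $\sum_m(1+m)^24^{-m}2^m<\infty$.

## 4. Multigrid methods

Color the nodes of each mesh so that the vertices of any element have different colors. This needs $I\le C$ colors. Let $V_{ji}$ be spanned by the basis functions of color $i$. These functions are mutually orthogonal and the constraints are nodal. So each local problem splits into minimizations of scalar quadratics over half-lines.

Algorithm 1 is written with vectors of $V$, but the deep calls need not visit the fine mesh. Let $U_k$ be the largest space $V_j$ with $k_j\ge k$, and define

$$\chi_L=2t_L,\qquad \chi_k=\chi_{k+1}+\tfrac12\omega_kt_{k+1}.$$

By downward induction, $\mathcal W_k(y,b)$ returns

$$s=b+\tilde s,\qquad e=\chi_kb+\tilde e,\qquad \tilde s,\tilde e\in U_k .$$

Moreover, $\tilde s$, $\tilde e$ and the new values of the $z_l$ depend on $y$ and $b$ only through the restrictions of $\langle y,\cdot\rangle$ and $\langle b,\cdot\rangle$ to $U_k$.

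We therefore pass these two load vectors to the procedure and return only $\tilde s$ and $\tilde e$. Apart from its two inner calls, a call then consists of a bounded number of nodal updates, products with the $H^1$ Gram matrix of $U_k$, restrictions and prolongations. It costs $O(\dim U_k)$ operations.

Let $N=\dim V_J$. With the choice (26) we have $2^{k_*}\le C$, and $\dim U_k\le CN4^{k_*-k}$ for $k\ge k_*$. There are $2^k$ calls at depth $k$, so together they cost $O(N)$. The level decomposition and the update of $Q_n$ also cost $O(N)$. We have proved the following.

**Corollary 1.** *Let $u$ solve (1) with the one-obstacle set (24), on the meshes of Section 3, in any dimension $d$. Assume (6) and (7), with $M$ as in Theorem 2.1. Then the multigrid Algorithm 2 with the choice (26) satisfies, for every $J$,*

$$\|u^n-u\|_1^2\le\frac{4\mathcal E_0}\mu\left(1-\frac1{128\big(\sqrt{\beta/\mu}+c/\mu\big)}\right)^n .$$

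*An iteration costs one evaluation of $F'$, one of $T$, and at most $CN$ further arithmetic operations and comparisons. The constant $C$ is independent of $J$, $\varphi$, $F$ and $T$.*

For comparison, [3, Corollary 1] requires $J^{1/2}S_d(J)\le\alpha^2/(Cc\beta)$, where $S_d(J)$ grows like $J^{1/2}$ for $d=1$, like $J$ for $d=2$, and exponentially for $d\ge3$. Under that condition, its bound on the number of cycles per digit is at least of order $S_d(J)^2$. In Corollary 1, neither the condition nor the rate involves $J$, and a digit costs $O(N(\sqrt{\beta/\mu}+c/\mu))$ operations whenever $F'$ and $T$ can be evaluated at linear cost.
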